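# Necessary and Sufficient Error Bounds for Strong Convergence of Picard Iterations under Redundant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a nonexpansive self-mapping of a closed convex subset $D$ of a Hilbert space, with nonempty fixed point set $F$. Luke, Thao and Tam showed that, for asymptotically regular $T$, error bounds on all bounded sets force strong convergence of the Picard iterates, and they asked whether error bounds are necessary. For the iterates of $T$ alone they are not. We show that error bounds are only needed on a smaller family of sets, which we call thin, and that this weaker condition is necessary once convergence has to survive a redundant constraint. Precisely, an averaged mapping $T$ has an error bound on every thin set if and only if the Picard iterations of $P_CT$ converge strongly for every closed convex set $C$ with $F\subset C\subset D$. For arbitrary nonexpansive $T$, the equivalence holds with Cesàro means in place of iterates. No rate of convergence is assumed. If $F$ is boundedly compact or affine, the condition is equivalent to having error bounds on all bounded sets. The jump at zero of the implicit error bounds on thin sets determines the worst limiting error up to an optimal factor $\sqrt2$.

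**Keywords** Averaged operators · Cesàro means · Error bounds · Fejér monotonicity · Metric subregularity · Picard iteration · Strong convergence

**Mathematics Subject Classification (2020)** 47H09 · 47H25 · 47J26 · 49J53 · 65K10

## 1 Introduction

Many algorithms take the form of a Picard iteration $x_{n+1}=Tx_n$, where $T$ is a nonexpansive self-mapping of a closed convex subset $D$ of a Hilbert space. We assume that the fixed point set $F$ is nonempty, and we study when convergence takes place in norm.

If $T$ is asymptotically regular, then the iterates converge weakly [15]. Examples of Genel and Lindenstrauss [10] and of Hundal [11] show that they need not converge strongly. Recent examples of Bauschke and Tung show the same for their Cesàro means, even for firmly nonexpansive mappings [6] and alternating projections [7]. The usual remedy is an *error bound*, which controls the distance to $F$ by the residual $\|x-Tx\|$. Assumptions of this kind go back at least to [16], and they underlie the convergence results of [3, 5, 8, 12, 13]. Luke, Thao and Tam [14, Theorem 1] proved that strong convergence holds for asymptotically regular $T$ whenever there is an error bound on each bounded set.

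The question taken up in [14] is whether an error bound is also necessary. A literal converse is false: alternating projections onto two closed subspaces always converge strongly [17], with or without an error bound. The known converses therefore assume more. Uniform decrease of the distance to $F$ is assumed in [14, Theorem 4], and a rate of convergence common to all starting points in a ball is assumed in [12, Section 4]. Closest to the present note is the work of Battistoni, Daniilidis, De Bernardi and Miglierina [2], which completes [9]. For two convex sets with bounded best approximation sets, they show that regularity of the pair is equivalent to stability of alternating projections under perturbations of the sets that change from step to step.

We obtain an equivalence for general nonexpansive mappings, using no rate and only stationary iterations. The idea is to compose $T$ with the projection onto one closed convex set $C$ with $F\subset C\subset D$. Such a constraint is redundant, in that it leaves the fixed point set unchanged.

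In Section 3, Theorem 1 and its corollary weaken the hypothesis of [14, Theorem 1] to error bounds on *thin* sets. The main result is the converse, Theorem 2 in Section 4. If an error bound fails on a thin set, then some redundant constraint produces a Picard iteration whose iterates and Cesàro means all stay away from $F$. Thus every nonexpansive mapping that violates the condition gives rise to a counterexample of Hundal's type. Theorem 3 collects the resulting equivalences, which concern the iterates when $T$ is averaged and the means in general. Its corollaries estimate the worst limiting error, show that no weaker error bound hypothesis would do, and identify fixed point sets for which the original hypothesis of [14] is itself necessary. The tools we need are gathered in Section 2.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $\mathbb B$, the set $D\subset\mathcal H$ is nonempty, closed and convex, and $T:D\to D$ is nonexpansive with $F:=\operatorname{Fix}T\ne\emptyset$. The *residual*
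$$r(x):=\|x-Tx\|$$
is 2-Lipschitz on $D$. We write $P_C$ for the projector onto a closed convex set $C$, and $\bar x_n:=\frac1{n+1}\sum_{i=0}^nx_i$ for the Cesàro means of a sequence $(x_n)$. The standard basis of $\ell_2$ is $(b_k)_{k\ge1}$.

**Definition 1** The mapping $T$ is

(i) *averaged with constant* $\gamma>0$ if
$$\|Tx-Ty\|^2+\gamma\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad\forall x,y\in D;$$

(ii) *firmly nonexpansive* if this holds with $\gamma=1$;

(iii) *asymptotically regular* if $r(T^nx)\to0$ for every $x\in D$.

**Fact 1** (Nonexpansive mappings)

(i) *The set $F$ is closed and convex.*

(ii) *If $y_n\in D$, $y_n\rightharpoonup y$ and $r(y_n)\to0$, then $y\in F$.*

(iii) *The mappings $\frac12(\mathrm{Id}+T)$ and $(1-\lambda)\mathrm{Id}+\lambda P_C$, for $\lambda\in(0,1]$, are firmly nonexpansive. A composition of two averaged mappings is averaged.*

*Proof* See [4, Chapter 4]. □

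**Definition 2** A sequence $(x_n)$ is *Fejér monotone* if $(\|x_n-z\|)$ is nonincreasing for every $z\in F$.

Such a sequence is bounded, and its distances to $F$ are nonincreasing.

**Definition 3** The mapping $T$ has an *error bound* on a bounded set $U\subset D$ if there is a function $\kappa:\mathbb R_+\to\mathbb R_+$ with $\lim_{t\searrow0}\kappa(t)=0$ and
$$\operatorname{dist}(x,F)\le\kappa(r(x))\quad\forall x\in U.\tag{1}$$

Following [14, Lemma 1], we define the *implicit error bound*
$$\kappa_U(t):=\sup\{\operatorname{dist}(x,F):x\in U,\ r(x)\le t\},$$
with $\sup\emptyset:=0$. This function is finite and nondecreasing, and it satisfies (1). The mapping $T$ has an error bound on $U$ exactly when $\kappa_U(0+)=0$. Equivalently, every sequence $(y_n)$ in $U$ with $r(y_n)\to0$ satisfies $\operatorname{dist}(y_n,F)\to0$.

The next lemma is a standard consequence of an inequality of Zarantonello [18].

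**Lemma 1** *Let $x$ be a convex combination of points $y_1,\dots,y_m\in D$ with $r(y_i)\le s$ and $\|y_i-y_j\|\le d$ for all $i,j$. Then $r(x)\le s+\sqrt{2ds}$.*

*Proof* Write $x=\sum_i\mu_iy_i$. Apply the identity
$$\Big\|u-\sum_i\mu_iw_i\Big\|^2=\sum_i\mu_i\|u-w_i\|^2-\sum_{i<j}\mu_i\mu_j\|w_i-w_j\|^2$$
with $(u,w_i)=(Tx,Ty_i)$ and with $(u,w_i)=(x,y_i)$, and subtract. By nonexpansiveness,
$$\Big\|Tx-\sum_i\mu_iTy_i\Big\|^2\le\sum_{i<j}\mu_i\mu_j\big(\|y_i-y_j\|^2-\|Ty_i-Ty_j\|^2\big)\le\tfrac12\cdot2d\cdot2s.$$
Since $\|x-\sum_i\mu_iTy_i\|\le s$, the claim follows. □

**Definition 4** A *redundant constraint* is a closed convex set $C$ with $F\subset C\subset D$. For such a set and $\lambda\in(0,1]$, put $T_{C,\lambda}:=(1-\lambda)T+\lambda P_CT$. The associated Picard iteration is
$$x_0\in D,\qquad x_{n+1}=T_{C,\lambda}x_n\quad\forall n\in\mathbb N.\tag{2}$$

The choice $C=D$ gives $T$ itself, and $\lambda=1$ gives $P_CT$. The difference $T_{C,\lambda}-T$ is $\lambda$-Lipschitz and vanishes on $F$, so small values of $\lambda$ give small perturbations of $T$.

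Part (ii) of the next lemma adapts the usual argument behind Baillon's ergodic theorem [1]. What matters for us is that its estimates do not depend on $C$.

**Lemma 2** *Let $(x_n)$ be given by* (2), *and let $\|x_0-z\|\le R$ for some $z\in F$.*

(i) *The mapping $T_{C,\lambda}:D\to D$ is nonexpansive with fixed point set $F$. In particular, $(x_n)$ is Fejér monotone.*

(ii) *For $m\ge0$ and $M\ge1$, the mean $u:=\frac1M\sum_{n=m}^{m+M-1}x_n$ satisfies $r(u)\le3RM^{-1/4}$. If $m\ge1$, then also $\operatorname{dist}(u,C)\le R/(\lambda\sqrt M)$.*

(iii) *If $T$ is averaged, then $r(x_n)\to0$ and $\|x_{n+1}-x_n\|\to0$.*

*Proof* Put $S:=T_{C,\lambda}$. By Fact 1(iii), $S$ is nonexpansive and
$$\|Sx-z\|^2+\|Tx-Sx\|^2\le\|Tx-z\|^2\le\|x-z\|^2-\gamma r(x)^2\quad\forall x\in D,\tag{3}$$
where $\gamma:=0$ if $T$ is not averaged.

(i): Points of $F$ are fixed by $S$. Conversely, if $Sx=x$, then (3) gives $Tx=Sx=x$.

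(ii): Let $h_n:=\|Tx_n-x_{n+1}\|=\lambda\operatorname{dist}(Tx_n,C)$. By (3), $\sum_nh_n^2\le R^2$, so any $M$ of the numbers $h_n$ have sum at most $R\sqrt M$. The points $x_n$, $Tx_n$, $u$ and $Tu$ lie in $z+R\mathbb B$. Hence
$$\|Tu-x_{n+1}\|^2\le\|Tu-Tx_n\|^2+4Rh_n\le\|u-x_n\|^2+4Rh_n.$$
With sums taken over $m\le n<m+M$, it follows that
$$\begin{aligned}Mr(u)^2&=\sum_n\big(\|Tu-x_n\|^2-\|u-x_n\|^2\big)\\&\le\sum_n\big(\|Tu-x_n\|^2-\|Tu-x_{n+1}\|^2+4Rh_n\big)\le4R^2+4R^2\sqrt M.\end{aligned}$$
This gives the first estimate. The second follows from $\operatorname{dist}(x_{n+1},C)\le h_n/\lambda$ and the convexity of $\operatorname{dist}(\cdot,C)$.

(iii): By (3), both $(r(x_n))$ and $(h_n)$ are square summable. Moreover, $\|x_{n+1}-x_n\|\le r(x_n)+h_n$. □

## 3 A Weaker Sufficient Condition for Strong Convergence

A Fejér monotone sequence has little freedom to move along $F$, so an error bound is not needed on every bounded set. To make this precise, fix $z\in F$, let $F_1:=(F-z)\cap\mathbb B$, and define the seminorm
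$$|v|_F:=\sup_{w\in F_1}|\langle v,w\rangle|\quad\forall v\in\mathcal H.$$
It is weakly lower semicontinuous, and $|v|_F\le\|v\|$. By convexity, $(w-z)/(1+\|w-z\|)\in F_1$ for every $w\in F$. Therefore
$$|\langle v,w-w'\rangle|\le\big(2+\|w-z\|+\|w'-z\|\big)|v|_F\quad\forall w,w'\in F.\tag{4}$$
In particular, different choices of $z$ give equivalent seminorms.

**Definition 5** (Thin sets) A set $U\subset D$ is *thin* if it is bounded in norm and totally bounded with respect to $|\cdot|_F$. The *defect* of $T$ is
$$\omega(T):=\sup\{\kappa_U(0+):U\text{ is thin}\}\in[0,+\infty].$$

Thus $\omega(T)=0$ if and only if $T$ has an error bound on every thin set. When $F$ is a singleton, all bounded subsets of $D$ are thin. When $F$ has nonempty interior, only the relatively compact ones are.

The following lemma is a relative of the classical fact that $(P_Fx_n)$ converges strongly when $(x_n)$ is Fejér monotone [4, Chapter 5].

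**Lemma 3** *If $(x_n)$ is Fejér monotone and $x$ is one of its weak cluster points, then $|x_n-x|_F\to0$.*

*Proof* On the weakly compact set $F_1$, consider the weakly continuous functions
$$g_n(w):=\|x_n-z\|^2-2\langle x_n-z,w\rangle=\|x_n-(z+w)\|^2-\|w\|^2.$$
They are nonincreasing in $n$. Passing to a subsequence that converges weakly to $x$ identifies their pointwise limit as $w\mapsto\lim_n\|x_n-z\|^2-2\langle x-z,w\rangle$, which is weakly continuous. By Dini's theorem the convergence is uniform. Hence $\langle x_n-x,w\rangle\to0$ uniformly for $w\in F_1$. □

**Lemma 4** *Let $(y_n)$ be a bounded sequence in $D$ that is Cauchy with respect to $|\cdot|_F$ and satisfies $r(y_n)\to0$. Then there is $y\in F$ such that*
$$y_n\rightharpoonup y,\qquad|y_n-y|_F\to0,\qquad\limsup_{n\to\infty}\|y_n-y\|\le\omega(T).$$

*Proof* Let $y$ be a weak cluster point. Then $y\in F$ by Fact 1(ii), and weak lower semicontinuity gives
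$$|y_n-y|_F\le\sup_{m\ge n}|y_n-y_m|_F\to0.$$
Any other weak cluster point $y'$ therefore lies in $F$ and satisfies $|y-y'|_F=0$. By (4), $y'=y$. Thus $y_n\rightharpoonup y$.

Next,
$$\operatorname{dist}(y_n,F)^2\ge\|y_n-y\|^2-2\langle y_n-y,P_Fy_n-y\rangle,$$
and the inner product tends to zero by (4). The set $U:=\{y_n:n\in\mathbb N\}$ is thin, so
$$\limsup_n\|y_n-y\|\le\limsup_n\operatorname{dist}(y_n,F)\le\kappa_U(0+)\le\omega(T).\qquad\square$$

**Theorem 1** (Limiting error of Fejér monotone sequences) *Let $T:D\to D$ be nonexpansive with $F\neq\emptyset$, and let $(x_n)$ be a Fejér monotone sequence in $D$. Let $(y_n)$ be either $(x_n)$ or $(\bar x_n)$, and suppose that $r(y_n)\to0$. Then $(y_n)$ converges weakly to some $y\in F$, and*
$$\limsup_{n\to\infty}\|y_n-y\|\le\omega(T).$$

*Proof* By Lemma 3, $|x_n-x|_F\to0$ for some $x$, and hence also $|\bar x_n-x|_F\to0$. Lemma 4 applies in both cases. □

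**Corollary 1** (Strong convergence) *Suppose that $T$ has an error bound on every thin set. Then each of the following sequences converges strongly to a point of $F$:*

(i) *every Picard iteration of $T$, provided $T$ is asymptotically regular;*

(ii) *the Cesàro means of every iteration* (2);

(iii) *every iteration* (2), *provided $T$ is averaged.*

*Proof* Here $\omega(T)=0$. The residuals tend to zero by assumption in (i), and by Lemma 2 in (ii) and (iii). Apply Theorem 1. □

Part (i) contains [14, Theorem 1], and its hypothesis is strictly weaker.

*Example 1* (Error bounds on thin sets only) On $D=\ell_2$, define
$$T\big((\xi_k)_k\big):=\big(\max\{\xi_k,(1-2^{-k})\xi_k\}\big)_k.$$
Each coordinate function is nondecreasing and 1-Lipschitz, so $T$ is firmly nonexpansive. The set $F$ is the nonnegative cone. With $z=0$, we have $|v|_F=\max\{\|v^+\|,\|v^-\|\}\ge\|v\|/\sqrt2$. Thin sets are therefore relatively compact, and continuity of $r$ gives $\omega(T)=0$.

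On the other hand, for any $w\in F$ and $s>0$, we have $r(w-sb_k)\to0$ and $\operatorname{dist}(w-sb_k,F)\to s$ as $k\to\infty$. So $T$ has no error bound on any ball centered at a fixed point.

## 4 Necessity of Implicit Error Bounds

We now show that any positive defect can be turned into a failure of strong convergence. The geometric idea, a slightly lifted chain of quarter circles, is due to Hundal [11]. In his example the iterates are driven along the chain by the projector onto a hyperplane. Here the driving mapping $T$ is arbitrary and the iterates cannot be computed. We therefore give each node of the chain its own lifting direction and its own time scale, and we locate the iterates through linear inequalities valid on the constraint.

**Theorem 2** (Stalling under a redundant constraint) *Let $T:D\to D$ be nonexpansive with $F\ne\emptyset$, let $\lambda\in(0,1]$, and suppose that*
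$$0<\alpha<\beta<\omega(T)/\sqrt2.$$
*Then there are a redundant constraint $C$ and a point $x_0\in C$ such that the iteration* (2) *satisfies*
$$\alpha\le\operatorname{dist}(x_n,F)\le\beta\quad\text{and}\quad\alpha\le\operatorname{dist}(\bar x_n,F)\le\beta\qquad\forall n\in\mathbb N.$$

*Proof* *Step 1: Almost orthonormal, almost fixed points.* Since $\sqrt2\beta<\omega(T)$, some thin set contains a sequence $(y_n)$ with $r(y_n)\to0$ and $\operatorname{dist}(y_n,F)>\sqrt2\beta$. Pass to a subsequence that is Cauchy with respect to $|\cdot|_F$, and let $y\in F$ be given by Lemma 4. After a translation and a dilation, we may assume that
$$y=0\in F\quad\text{and}\quad\sqrt2\beta=1.$$

Then $\|y_n\|>1$, so the unit vectors $v_n:=y_n/\|y_n\|$ lie in $D$. They converge weakly to $0$, and $r(v_n)\to0$ by Lemma 1. By (4), $\langle v_n,\cdot\rangle\to0$ uniformly on bounded subsets of $F$. Passing to a further subsequence, we may assume that $|\langle v_m,v_n\rangle|\le1/n$ whenever $1\le m<n$. In particular, the $v_n$ are distinct. For $v\in V:=\{v_n:n\ge1\}$, put
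$$\sigma(v):=\max\Big\{r(v),\ \sup\big\{|\langle v,w\rangle|:w\in(F\cap3\mathbb B)\cup(V\setminus\{v\})\big\}\Big\}.$$
Then $\sigma(v_n)\to0$. Finally, set
$$\rho:=\frac{\alpha+\beta}2,\qquad\varepsilon:=\frac{\beta-\alpha}{12},\qquad\eta_j:=\frac{2^{-j}\varepsilon^2}{40}\quad(j\ge1).$$

*Step 2: A model chain in $\ell_2$.* For each $k\ge1$, divide the quarter circle
$$\{\cos\phi\,b_k+\sin\phi\,b_{k+1}:0\le\phi\le\pi/2\}$$
into $N_k$ equal arcs, where $\sum_k\pi^2/(4N_k)\le\varepsilon^2$. List the nodes in their natural order, without repetition, as $a_1=b_1,a_2,\dots$, and write $a_j=(a_{jk})_k$. Each $a_j$ is a unit vector with nonnegative entries, at most two of which are nonzero, so $\sum_ka_{jk}\le\sqrt2$. For each $k$, only finitely many $a_{jk}$ are nonzero.

Put $\theta_j:=\|a_j-a_{j+1}\|$ and $c_{ij}:=\langle a_i,a_j-a_{j+1}\rangle$. Then $\sum_j\theta_j^2\le\varepsilon^2$ and
$$c_{ij}\ge0\ \ (i\le j),\qquad c_{ij}\le0\ \ (i>j),\qquad c_{jj}=\tfrac12\theta_j^2,\qquad\sum_{j>i}c_{ij}\le1.\tag{5}$$
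To check the signs, let $a_j$ and $a_{j+1}$ lie on the $k$th quarter circle, at angles $\phi<\phi'$. If $a_i$ lies on the same quarter circle, at angle $\psi$, then $c_{ij}=\cos(\psi-\phi)-\cos(\psi-\phi')$, which has the stated sign. Otherwise $a_i$ is supported in $\{1,\dots,k\}$ when $i<j$, and in $\{k+1,k+2,\dots\}$ when $i>j$. The only nonzero entries of $a_j-a_{j+1}$ are a positive $k$th and a negative $(k+1)$th entry, so the signs follow. The formula for $c_{jj}$ holds for any two unit vectors, and the last sum in (5) telescopes to $\langle a_i,a_{i+1}\rangle$.

*Step 3: The constraint.* Let $M_0:=1$. For $j=1,2,\dots$, we choose $\delta_j$, $M_j$, $s_j$ and $e_j$ recursively, in this order.

(a) Choose $\delta_j\in(0,\eta_j/2]$ such that
$$x\in D\cap\mathbb B,\ \ r(x)\le\delta_j\quad\Longrightarrow\quad\langle x,e_i\rangle\le2\eta_i^2\quad\forall i<j.\tag{6}$$

(b) Choose an integer $M_j\ge2M_{j-1}/\varepsilon$ with $3M_j^{-1/4}+2/(\lambda\sqrt{M_j})\le\delta_j$.

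(c) Put $s_j:=(\eta_j/(6M_j))^2\le\eta_j^2$. Among the $v_n$ of odd index, choose $e_j\notin\{e_1,\dots,e_{j-1}\}$ with $\sigma(e_j)\le s_j$.

The choice in (a) is possible. Otherwise, for some $i<j$, there would be a sequence in $D\cap\mathbb B$ with residuals tending to zero on which $\langle\cdot,e_i\rangle>2\eta_i^2$. By Fact 1(ii), a weak cluster point $w$ would lie in $F\cap\mathbb B$ and satisfy $\langle w,e_i\rangle\ge2\eta_i^2>\sigma(e_i)$, contrary to the definition of $\sigma$.

After this recursion, choose distinct vectors $f_1,f_2,\dots$ among the $v_n$ of even index such that $\sigma(f_k)\le s_j$ whenever $a_{jk}\ne0$. This imposes finitely many conditions on each $f_k$. Define
$$q_j:=\rho\sum_ka_{jk}f_k,\qquad p_j:=q_j+\eta_je_j,\qquad C:=\overline{\operatorname{conv}}\big(F\cup\{p_j:j\ge1\}\big),\qquad x_0:=p_1.$$

Since $\sqrt2\rho+\eta_j\le\sqrt2\beta=1$, both $p_j$ and $q_j$ are convex combinations of $0$ and of vectors $v\in V$ with $\sigma(v)\le s_j$. Hence they lie in $D\cap\mathbb B$, and $C$ is a redundant constraint. By Lemma 1,
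$$r(p_j)\le3\sqrt{s_j}=\frac{\eta_j}{2M_j}.\tag{7}$$
The definition of $\sigma$ also gives
$$\big|\|q_j\|^2-\rho^2\big|\le s_j,\qquad|\langle q_j,w\rangle|\le s_j\quad\forall w\in F\cap\mathbb B.\tag{8}$$
As $0\in F$ and $P_Fq_j\in\mathbb B$, it follows that $\rho^2-3s_j\le\operatorname{dist}(q_j,F)^2\le\rho^2+s_j$. Thus
$$|\operatorname{dist}(q_j,F)-\rho|\le\sqrt{3s_j}\le\varepsilon.\tag{9}$$

*Step 4: Linear inequalities on the constraint.* We claim that, for all $j\ge1$ and $x\in C\cap\mathbb B$,
$$2\langle x,q_j-q_{j+1}\rangle\le\tfrac12\theta_j^2+\eta_j+\sum_{i<j}c_{ij}\Big(\frac{\langle x,e_i\rangle}{\eta_i}+2\eta_i\Big).\tag{10}$$
By continuity, it suffices to treat points $x\in\operatorname{conv}(F\cup\{p_i:i\ge1\})$ with $\|x\|<2$. Because $0\in F$, such a point is a finite sum
$$x=w+\sum_i\mu_ip_i,\qquad w\in F,\quad\mu_i\ge0,\quad\sum_i\mu_i\le1,$$
and necessarily $\|w\|\le3$. Expanding the $p_i$ gives $x=w+\sum_{v\in V}\nu(v)v$, where
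$$\nu(e_i)=\mu_i\eta_i,\qquad\nu(f_k)=\rho\sum_i\mu_ia_{ik},$$
and $\nu(v)=0$ for all other $v$. These coefficients are nonnegative with sum at most $1$. Hence
$$|\langle x,v\rangle-\nu(v)|\le2\sigma(v)\quad\forall v\in V.$$
Applying this to the vectors $e_i$ and $f_k$ yields
$$\mu_i\le\frac{\langle x,e_i\rangle}{\eta_i}+2\eta_i,\qquad\Big|\langle x,q_j\rangle-\rho^2\sum_i\mu_i\langle a_i,a_j\rangle\Big|\le2s_j.$$
The second estimate, together with (5) and $2\rho^2\le1$, gives
$$2\langle x,q_j-q_{j+1}\rangle\le2\rho^2\sum_i\mu_ic_{ij}+4s_j+4s_{j+1}\le\tfrac12\theta_j^2+\sum_{i<j}\mu_ic_{ij}+\eta_j.$$
Inserting the first estimate proves (10).

*Step 5: The iterates follow the chain.* All iterates lie in $\mathbb B$, since $x_0\in\mathbb B$ and $0\in F$. Let $u_j$ be the mean of the $x_n$ with $M_j\le n<2M_j$. By Lemma 2(ii) with $z=0$ and $R=1$, and by (a) and (b),
$$\|u_j-P_Cu_j\|\le\frac1{\lambda\sqrt{M_j}}\le\frac{\eta_j}4,\qquad r(P_Cu_j)\le r(u_j)+2\|u_j-P_Cu_j\|\le\delta_j.$$
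So both (6) and (10) apply to the point $P_Cu_j\in C\cap\mathbb B$. Since $\|q_j-q_{j+1}\|\le2$, we obtain
$$2\langle u_j,q_j-q_{j+1}\rangle\le\tfrac12\theta_j^2+2\eta_j+4\sum_{i<j}c_{ij}\eta_i.$$
The left side is linear in $u_j$. The same bound therefore holds with $u_j$ replaced by some iterate $x_{n_j}$, where $M_j\le n_j<2M_j$. By (8), $\|q_{j+1}\|^2-\|q_j\|^2\le\eta_j$, and so
$$\|x_{n_j}-q_{j+1}\|^2\le\|x_{n_j}-q_j\|^2+\zeta_j,\qquad\zeta_j:=\tfrac12\theta_j^2+3\eta_j+4\sum_{i<j}c_{ij}\eta_i.\tag{11}$$
By (5), $\sum_j\zeta_j\le\frac12\varepsilon^2+7\sum_j\eta_j$. Put $n_0:=0$. By (b), $n_{j-1}\le\varepsilon n_j$ for all $j\ge1$.

Since $p_j\in C$, we have $\|T_{C,\lambda}p_j-p_j\|\le r(p_j)$. Therefore $\|x_{n+1}-p_j\|\le\|x_n-p_j\|+r(p_j)$ for all $n$. Together with (7) and $\|p_j-q_j\|=\eta_j$, this shows that
$$\|x_n-q_j\|\le\|x_{n_{j-1}}-q_j\|+3\eta_j\qquad(n_{j-1}\le n\le n_j).$$
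Both norms are at most $2$, so
$$\|x_n-q_j\|^2\le\|x_{n_{j-1}}-q_j\|^2+12\eta_j\qquad(n_{j-1}\le n\le n_j).\tag{12}$$
Start from $\|x_0-q_1\|^2=\eta_1^2\le\eta_1$ and apply (12) and (11) alternately. This gives
$$\|x_n-q_j\|^2\le\tfrac12\varepsilon^2+20\sum_i\eta_i=\varepsilon^2\qquad(j\ge1,\ n_{j-1}\le n\le n_j).\tag{13}$$

*Step 6: Conclusion.* Given $n$, choose $j$ with $n_{j-1}\le n\le n_j$. We claim that $\|\bar x_n-q_j\|\le5\varepsilon$. For $j=1$ this follows from (13). For $j\ge2$, both $q_{j-1}$ and $q_j$ are within $\varepsilon$ of $x_{n_{j-1}}$. Hence (13) gives $\|x_i-q_j\|\le3\varepsilon$ for $n_{j-2}\le i\le n$. The remaining $n_{j-2}\le\varepsilon n$ terms of the mean are within distance $2$ of $q_j$, and the claim follows.

By (9), the distances from $x_n$ and from $\bar x_n$ to $F$ lie in $[\rho-6\varepsilon,\rho+6\varepsilon]=[\alpha,\beta]$. □

**Theorem 3** (Equivalences) *Let $T:D\to D$ be nonexpansive with $F\ne\emptyset$, and fix $\lambda\in(0,1]$. Then* (i)–(iii) *are equivalent.*

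(i) *$T$ has an error bound on every thin set.*

(ii) *Every Fejér monotone sequence $(x_n)$ in $D$ with $r(x_n)\to0$ converges strongly.*

(iii) *For every redundant constraint and every starting point, the Cesàro means of* (2) *converge strongly.*

*If $T$ is averaged, they are also equivalent to each of the following.*

(iv) *For every redundant constraint and every starting point, the iteration* (2) *converges strongly.*

(v) *There is $c\in[0,1)$ such that, for every redundant constraint and every starting point, the iteration* (2) *satisfies $\lim_n\operatorname{dist}(x_n,F)\le c\operatorname{dist}(x_0,F)$.*

*Proof* Statement (i) implies the others by Theorem 1 and Corollary 1.

Suppose that (i) fails, so that $\omega(T)>0$, and take an iteration from Theorem 2. By Lemma 2 and Theorem 1, its means converge weakly to a point of $F$, and so do its iterates if $T$ is averaged. Both sequences stay at distance at least $\alpha$ from $F$, so (iii) and (iv) fail. The ratio $\alpha/\beta$ can be arbitrarily close to $1$, so (v) fails.

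Finally, the averaged mapping $\frac12(\mathrm{Id}+T)$ has fixed point set $F$ and residual $r/2$, and hence the same defect as $T$. Applying Theorem 2 and Lemma 2 to it produces a sequence that violates (ii). □

The equivalence has a quantitative form. Fix $\lambda\in(0,1]$ and define the worst limiting errors
$$\Delta(T):=\sup_{C,\,x_0}\ \lim_{n\to\infty}\operatorname{dist}(x_n,F),\qquad\bar\Delta(T):=\sup_{C,\,x_0}\ \limsup_{n\to\infty}\operatorname{dist}(\bar x_n,F),$$
where the suprema run over all iterations (2).

**Corollary 2** (Worst limiting error) *For nonexpansive $T$,*
$$\frac{\omega(T)}{\sqrt2}\le\bar\Delta(T)\le\omega(T).$$
*If $T$ is averaged, then $\bar\Delta(T)\le\Delta(T)\le\omega(T)$.*

*Proof* The lower bound follows from Theorem 2. The bounds by $\omega(T)$ follow from Theorem 1 and Lemma 2. Convexity of $\operatorname{dist}(\cdot,F)$ gives $\bar\Delta(T)\le\Delta(T)$. □

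*Example 2* (Both constants are optimal) Let
$$D:=\Big\{(\xi_k)\in\ell_2:\xi_k\ge0,\ \sum_k\xi_k\le1\Big\},\qquad T\big((\xi_k)_k\big):=\big((1-2^{-k})\xi_k\big)_k.$$
Then $T$ is firmly nonexpansive and $F=\{0\}$. Since $D\subset\mathbb B$ is thin and $r(b_k)\to0$, we have $\omega(T)=1$.

(i) Suppose that an iteration (2) had $m:=\lim_n\|x_n\|^2>1/2$. On $D$ we have $\|x\|^2\le\|x\|_\infty$. So each $x_n$ has one coordinate of size at least $m$, while its other coordinates are at most $1-m$. Since $\|x_{n+1}-x_n\|\to0$, the position of the large coordinate is eventually constant. This contradicts $x_n\rightharpoonup0$. Hence $\bar\Delta(T)=\Delta(T)=\omega(T)/\sqrt2$.

(ii) Take $C$ from Theorem 2, and let $S$ be the restriction of $T_{C,\lambda}$ to the invariant set $D\cap\beta\mathbb B$. Then $S$ is averaged and $\omega(S)\le\beta$. The iteration from Theorem 2 is a Picard iteration of $S$, so $\Delta(S)\ge\bar\Delta(S)\ge\alpha$. As $\alpha/\beta$ can be arbitrarily close to $1$, the constant $1$ in the upper bounds cannot be lowered.

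Theorem 3 also has a consequence that does not mention constraints. Whatever family of bounded sets is used in the hypothesis of [14, Theorem 1], if the resulting theorem is true, then its hypothesis implies that of Corollary 1.

**Corollary 3** (The weakest error bound hypothesis) *Let $\mathcal U$ be a family of bounded subsets of $D$. Suppose that all Picard iterations converge strongly for every averaged self-mapping of $D$ that has fixed point set $F$ and an error bound on each member of $\mathcal U$. If $T$ has an error bound on each member of $\mathcal U$, then it has one on every thin set.*

*Proof* Replacing $T$ by $\frac12(\mathrm{Id}+T)$, we may assume that $T$ is averaged. For any redundant constraint $C$, the mapping $S:=P_CT$ is averaged with fixed point set $F$. By (3),
$$\gamma r(x)^2\le\|x-z\|^2-\|Sx-z\|^2\le2\|x-z\|\,\|x-Sx\|\quad\forall x\in D.$$
Hence $S$ has an error bound on every bounded set on which $T$ has one. By assumption, the Picard iterations of $S$ converge strongly. This is statement (iv) of Theorem 3 with $\lambda=1$. □

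By Example 1, thin sets cannot in general be replaced by bounded sets in Theorem 3. They can for a class of fixed point sets that includes all finite dimensional sets and all closed affine subspaces. Recall that a closed set is *boundedly compact* if its intersection with each closed ball is compact.

**Corollary 4** (Error bounds on all bounded sets) *Suppose that $F=K+L$, where $L$ is a closed linear subspace and $K\subset L^\perp$ is boundedly compact. Then statement* (i) *of Theorem 3 holds if and only if $T$ has an error bound on every bounded subset of $D$.*

*Proof* Only the forward implication needs proof. After a translation, $0\in K$, so that $L\subset F$. We take $z=0$ in the definition of $|\cdot|_F$. Let $(y_n)$ be a bounded sequence in $D$ with $r(y_n)\to0$, and put $y_n':=y_n-P_Ly_n$.

For fixed $t\in(0,1)$, the points
$$y_n'-ty_n=(1-t)y_n+t\big(-t^{-1}P_Ly_n\big)$$
lie in $D$, and their residuals tend to zero by Lemma 1. Since $D$ is closed, letting $t\searrow0$ shows that $y_n'\in D$. Moreover, $\limsup_nr(y_n')\le2t\sup_n\|y_n\|$ for every $t$, so $r(y_n')\to0$.

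For $v\in L^\perp$, we have $|v|_F\le\sup_{w\in K\cap\mathbb B}|\langle v,w\rangle|$. Weakly convergent sequences converge uniformly on the compact set $K\cap\mathbb B$, so bounded subsets of $D\cap L^\perp$ are thin. Statement (i) now gives $\operatorname{dist}(y_n,F)=\operatorname{dist}(y_n',F)\to0$. □

*Example 3* (Alternating projections onto subspaces) Let $D=\mathcal H$ and $T=P_AP_B$, where $A$ and $B$ are closed subspaces whose sum is not closed. Then $F=A\cap B$, and all Picard iterations of $T$ converge strongly [17]. This is the situation of [14, Example 2].

The Friedrichs angle between $A$ and $B$ is zero [3, Lemma 4.10]. That is, there are unit vectors $y_n\in A\cap F^\perp$ with $\operatorname{dist}(y_n,B)\to0$. They satisfy $r(y_n)\le\operatorname{dist}(y_n,B)$ and $\operatorname{dist}(y_n,F)=1$. The seminorm $|\cdot|_F$ vanishes on $F^\perp$, so $\{ty_n:n\in\mathbb N\}$ is thin for every $t>0$. Hence $\omega(T)=+\infty$.

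By Theorem 2, every such pair of subspaces admits a closed convex set $C\supset A\cap B$ and a point $x_0$ for which neither the cyclic projections $(P_CP_AP_B)^nx_0$ nor their Cesàro means converge strongly.

*Remark 1* We close by comparing these results with the earlier converses.

(i) Theorem 3 does not characterize strong convergence of the iterates of $T$ alone. By Example 3, that property does not imply an error bound, even on thin sets. Theorem 2 shows that, when such a bound fails, strong convergence is destroyed by a perturbation of arbitrarily small Lipschitz constant that preserves nonexpansiveness and the fixed point set.

(ii) Theorem 4 of [14] does not assume nonexpansiveness, so it is not contained in our results. It requires the distance to $F$ to drop in a single step, uniformly over a bounded set. For averaged mappings whose fixed point set is as in Corollary 4, statement (v) of Theorem 3 yields error bounds on all bounded sets from an eventual drop by a fixed factor. The drop must occur under every redundant constraint, but it may take arbitrarily long.
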